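# Rounding the generalized cutset relaxation of the elementary path problem with sublogarithmically many visits per node

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized cutset (*GCS*) inequalities give the strongest of the standard linear relaxations of the Elementary Shortest Path Problem, yet its bound can be off by a factor $\Omega(n)$ on a digraph with $n$ nodes. We show that, for nonpositive costs, this gap disappears once a few repeated visits are allowed. Every feasible point $x$ of the relaxation can be rounded, in expected polynomial time, to a random $s$-$t$ walk that visits each node at most $2^{O(\sqrt{\log\log n})}$ times and contains each arc $a$ with probability at least $x_a$. For the longest path problem with nonnegative weights, the expected weight of the walk, with each arc counted once, is therefore at least the optimum. The number of visits is smaller than every fixed positive power of $\log n$. The proof uses the recent strong thin tree theorem as a black box.

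*Keywords:* integer programming, elementary shortest path, longest path, generalized cutset inequalities, randomized rounding, thin trees

## 1. Introduction

The Elementary Shortest Path Problem (ESPP) asks for a cheapest $s$-$t$ path without repeated nodes in a digraph whose arc costs may be negative. Taccari [18] compares its integer programming formulations. He proves that the generalized cutset formulation (*GCS*) has the same linear programming (LP) relaxation as the multicommodity-flow formulation, and finds its bounds to be the tightest in his experiments. It is natural to ask what a good *GCS* solution guarantees about the graph.

We study this question for nonpositive costs, that is, for the longest path problem. Here almost nothing is guaranteed about elementary paths. Björklund et al. [6] show that approximation within $n^{1-\epsilon}$ is $\mathcal{NP}$-hard on digraphs, and a ratio of $O(n\log\log n/\log^2 n)$ was reached only recently [7]. We therefore relax elementarity, and ask how many visits per node a walk needs in order to attain the LP bound.

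When the LP solution visits every node with value one, this is essentially the question behind the bottleneck asymmetric Travelling Salesman Problem. An et al. [1] obtain $O(\log n/\log\log n)$ visits with the thin trees of Asadpour et al. [4]. The trees of Anari and Oveis Gharan [2] give $\mathrm{poly}(\log\log n)$ nonconstructively, and the strong thin tree theorem [13, 14] gives a constant.

A general *GCS* solution has node values on many scales. The walk must skip most nodes of small value, and must also use some of them to connect the others. For directed orienteering, Nagarajan and Ravi [12] obtain a polylogarithmic ratio by LP rounding, and Zhao and Xiao [19] recently obtained a constant ratio. These guarantees concern the length of the walk rather than the number of visits to each node.

The usual tool for bounding visits is independent randomized rounding [15], which stops at $\log n/\log\log n$. For routing between prescribed pairs of nodes in a digraph, that order is optimal under a standard complexity assumption [8].

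In this article we show that a single walk can do much better. Every *GCS* solution is dominated by the average arc set of $s$-$t$ walks with at most
$$2^{O(\sqrt{\log\log n})}=(\log n)^{o(1)}$$
visits per node, and such a walk can be sampled in expected polynomial time (Theorem 10). The digraph and the LP solution are arbitrary. We know of no earlier sublogarithmic bound in this generality. We do not reach a constant number of visits, and we do not bound the use of arcs of positive cost.

Section 2 describes the relaxation and the known results that we use. Section 3 contains three decomposition results. Section 4 solves the rounding problem on a single scale, and Section 5 combines the scales. Section 6 lists open questions.

## 2. Formulation and preliminaries

### 2.1. Generalized cutset inequalities (GCS)

Let $G=(V,A)$ be a loopless digraph with $n$ nodes, in which no arc enters $s$ or leaves $t$. We write $\delta^+(S)$ for the arcs leaving a node set $S$, and $\delta(S)$ for the arcs with exactly one end in $S$. For $x\in\mathbb R^A$, let $y_v:=x(\delta^+(v))$. The polytope $P_{GCS}$ consists of the nonnegative unit $s$-$t$ flows $x$ such that $y_v\le1$ for all $v$, and
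$$x(\delta^+(S))\ge y_v\qquad\forall S\subseteq V\setminus\{s,t\},\ \forall v\in S.\tag{1}$$

**Example 1.** Take nodes $s$, $t$ and $v_{ij}$ for $i,j\in\{1,2\}$, and a directed path $Q$ on the other $n-6$ nodes. Let $A$ consist of the arcs of the four walks
$$s,\ v_{i1},\ v_{i2},\ Q,\ v_{1j},\ v_{2j},\ t,$$
and let $x$ be their average. Then $y_v=1$ for all $v\ne t$.

If $S\subseteq V\setminus\{s,t\}$ meets $Q$, all four walks leave $S$. If $S$ avoids $Q$ and contains some $v_{ij}$, two walks leave it before $Q$ and two leave it after $Q$. Hence $x\in P_{GCS}$, and $x(A)=n-1$.

However, a path from $s$ to $Q$ uses both successors of $Q$ or both predecessors of $t$. So every elementary $s$-$t$ path avoids $Q$ and has at most four arcs.

### 2.2. Eulerian multigraphs

A directed multigraph is *Eulerian* if in-degree equals out-degree at every node. It need not be connected. The *load* of a node is its out-degree. A connected Eulerian multigraph is identified with a closed walk through it, so that the load is the number of visits. Paths and cycles are elementary, and a single node counts as a closed walk.

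We write $d^+(S)=|\delta^+(S)|$ and
$$\lambda(v,U)=\min\{d^+(S): v\in S,\ S\cap U=\emptyset\}.$$
In an Eulerian multigraph $|\delta(S)|=2d^+(S)$. Edge-connectivity and spanning trees always refer to the underlying undirected multigraph.

A *chain* is a sequence of cycles in which two cycles share a node exactly when they are consecutive. Its union is a closed walk of load at most two. Any sequence of cycles in which consecutive ones meet contains a chain with the same first and last cycle: take a shortest such subsequence.

### 2.3. Known results

**Thin trees** [13, 14]. There is an absolute constant $\tau\ge1$ such that every $k$-edge-connected undirected multigraph has a spanning tree containing at most a $\tau/k$ fraction of the edges of every cut. Such a tree can be found in polynomial time.

**Splitting off** [9, 10]. Let $(u,v)$ be an arc of an Eulerian multigraph with no loops at $v$. There is an arc $(v,w)$ such that replacing the two arcs by $(u,w)$ preserves the arc-connectivity between all pairs of nodes other than $v$.

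**Cut sampling** [11]. Keep each edge of a $k$-edge-connected multigraph on at most $n$ nodes independently with probability $p$. If $pk$ is at least a suitable constant times $\log n$, then with probability at least $1-n^{-3}$ every cut has between $1/2$ and $3/2$ times its expected size.

**Flows** [16]. Supplies $b$ with total zero can be routed within given arc capacities if and only if, for every $S$, $b(S)$ is at most the capacity of $\delta^+(S)$. A flow with integer supplies is a convex combination of integer flows with the same supplies, in which every arc value and every node's outflow is rounded up or down. This combination can be sampled in expected polynomial time.

We also use the Chernoff bounds. In particular, a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$.

## 3. Decomposition results

A single cycle may cross a cut many times, so an arbitrary cycle decomposition can leave a large cut crossed by few cycles. The first result avoids this for all cuts at once. The order of splitting follows Bang-Jensen et al. [5]. Separating repeated visits through a structured cycle decomposition is also a theme of [19].

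**Proposition 2.** *Let $D$ be an Eulerian multigraph on $V$, and let $\emptyset\neq U\subseteq J\subseteq V$. In polynomial time, its arcs can be partitioned into closed walks, each visiting every node of $J$ at most once, with the following property. For every nonempty $X\subseteq J\setminus U$, at least $\max_{v\in X}\lambda(v,U)$ of the walks meet both $X$ and $J\setminus X$.*

*Proof.* Eliminate first the nodes outside $J$, and then those of $J\setminus U$ in nondecreasing order of $\lambda(\cdot,U)$. To eliminate $v$, set its loops aside and split off all its other arcs. Choose the pairs by applying the splitting-off theorem with $U$ contracted, so that $\lambda(\cdot,U)$ is preserved at the remaining nodes. An Eulerian multigraph on $U$ remains, which we decompose into cycles.

Now undo the eliminations in reverse order. When $v$ returns, its loops become closed walks of their own. If $v\in J$, cut every walk at its visits to $v$ into closed walks that visit $v$ once.

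Fix $X$, and let $v$ be its last eliminated node. Just before its elimination, $v$ had at least $\lambda(v,U)$ outgoing arcs that were not loops, and all of them ended in $J\setminus X$. After $v$ returns, these arcs lie on distinct walks.

A later step cuts a walk into parts that share a node of $J$. If the walk met both $X$ and $J\setminus X$, so does one of its parts. Hence the number of such walks never decreases. □

**Proposition 3.** *Let $P_1,\dots,P_q$ be closed walks of load at most two, each after the first meeting an earlier one. Define the* parent *of $P_j$, $j>1$, as the last earlier walk that meets it. Then each walk, together with its children, forms a closed walk of load at most four.*

*Proof.* Suppose that two children $P_a,P_b$ of $P_h$ meet, with $h<a<b$. Then the parent of $P_b$ has index at least $a$, a contradiction. So the children are pairwise node-disjoint. □

We call the union of a walk and its children a *piece*, and that walk the *host* of the piece.

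For a positive integer $r$, the *$r$-blocks* of a multigraph are the maximal node sets that induce $\lceil r/4\rceil$-edge-connected subgraphs, with singletons allowed. They partition the nodes and can be found by minimum cut computations.

**Proposition 4.** *For any node set $U$, the $r$-blocks can be ordered so that those meeting $U$ come first, and every other block is joined to later blocks by fewer than $r/2$ arcs.*

*Proof.* Let $\kappa=\lceil r/4\rceil$. A union of $q\ge2$ blocks induces a subgraph with a cut of size at most $\kappa-1$, and this cut splits no block. By induction, at most $(\kappa-1)(q-1)$ arcs join different blocks of the union. Hence one of the blocks is incident with fewer than $r/2$ of these arcs. Among the blocks avoiding $U$, repeatedly remove such a block and place it next in the order. □

## 4. Rounding on a single scale

In this section $U$ is a nonempty set of *roots*. We look for Eulerian multigraphs of small load in which every component meets $U$. Each root must be balanced on its own, so we cannot simply contract $U$.

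A *link system* consists of a set $J\supseteq U$ of *junctions* and a multiset of *links*. A link is a path or cycle that starts and ends in $J$ and has no other node in $J$. Viewed as arcs between their ends, the links must form an Eulerian multigraph on $J$. The system is *$r$-rooted* if at least $r$ links leave every nonempty $X\subseteq J\setminus U$.

Loads are measured in the union of the links. Thus the load of a node outside $J$ is the number of links through it.

### 4.1. One phase

The next result uses the completion of thin trees by flows from [4], and auxiliary nodes in the manner of Svensson [17].

**Proposition 5.** *Consider an $r$-rooted link system whose junctions have load at most $\Delta$, where $\Delta\ge r$. Let $M\ge2$ be an integer with $r':=\lfloor r/(128\tau M)\rfloor\ge1$. In expected polynomial time we can sample an $r'$-rooted system on the same junctions such that:*

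1. *it consists of at most three copies of each original link;*
2. *each original link appears with probability at least $1/M$;*
3. *every junction has load at most $6\Delta/M$.*

*Proof.* Work in the multigraph on $J$, with its $r$-blocks ordered as in Proposition 4. We construct three sets of links.

*Trees.* In every block, successively remove $2r'$ thin spanning trees. As long as every cut of the block retains half its edges, the next tree uses at most an $8\tau/r$ fraction of each original cut. Since $16\tau r'/r\le1/(8M)$, this condition persists. The union $F_1$ of the trees of all blocks satisfies
$$|F_1\cap\delta(X)|\le\frac{|\delta(X)|}{8M}=\frac{d^+(X)}{4M}\qquad\forall X\subseteq J.\tag{2}$$

*Links between blocks.* A block $Y$ avoiding $U$ has more than $r/2$ links going to earlier blocks. Select $Mr'$ of them, and replace each selected link $(u,w)$ by arcs $(u,a_Y)$ and $(a_Y,w)$, where $a_Y$ is a new node. Put flow $1/M$ on every arc of the resulting multigraph, and round this circulation at random to an integer one. Exactly $r'$ units pass through each $a_Y$.

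Let $F_2$ consist of the unselected links of value one, and the selected links whose second arc has value one. Each link belongs to $F_2$ with probability $1/M$. Every block avoiding $U$ sends at least $r'$ links of $F_2$ to earlier blocks. Out-degrees in $F_2$ are at most $\lceil\Delta/M\rceil+r'$.

*Completion.* The imbalance of $F_2$ (out-degree minus in-degree) sums to zero on each block. On any subset of a block, its sum has absolute value at most $r'$. A block split by $X$ contributes at least $2r'$ links to $F_1\cap\delta(X)$. By (2), the imbalance of $F_1+F_2$ on $X$ therefore has absolute value at most
$$\tfrac32|F_1\cap\delta(X)|\le d^+(X)/M.$$
So a flow of at most $1/M$ on each link cancels the imbalance. Round it to a set of links $F_3$ with out-degrees at most $\lceil\Delta/M\rceil$.

The system $F_1+F_2+F_3$ is Eulerian. Since $\Delta\ge r\ge M$, its junction loads are at most
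$$\frac{\Delta}{4M}+2\left\lceil\frac{\Delta}{M}\right\rceil+r'\le\frac{6\Delta}{M}.$$

Finally, take a nonempty $X\subseteq J\setminus U$. If $X$ splits a block, at least $2r'$ links cross it, so at least $r'$ leave it. Otherwise, the first block contained in $X$ sends $r'$ links to earlier blocks, which lie outside $X$. □

### 4.2. Controlling the other nodes

Proposition 5 need not reduce the load of a node outside $J$. However, a node on many links is well connected to $J$, so it can be made a junction before its load becomes too large relative to $r$.

**Proposition 6.** *There is a nondecreasing function $\gamma(r)=2^{O(\sqrt{\log 2r})}$ with the following property. Given an $r$-rooted link system with all loads at most $\Lambda r$, $\Lambda\ge1$, we can sample in expected polynomial time an Eulerian multigraph $F$, made of copies of its arcs, such that:*

1. *$F$ has load at most $\Lambda\gamma(r)$;*
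2. *$F$ contains $J\setminus U$, and each of its components meets $U$;*
3. *a node of initial load $\ell$ belongs to $F$ with probability at least $\ell/(\Lambda\gamma(r)r)$.*

*Proof.* In an $r$-rooted system, add to $J$ all nodes of load at least $r$, and cut the links at these nodes. We claim that the new system is $r$-rooted. Let $X$ be a nonempty set of junctions avoiding $U$.

- If $X$ contains an old junction, at least $r$ old links start in $X$ and end outside it.
- Otherwise, at least $r$ old links pass through a node of $X$, and all of them end outside $X$.

In both cases each of these links yields a new link leaving $X$, which proves the claim.

Let $M=2^{\lceil\sqrt{\log_2 2r}\rceil}$, $r_0=r$ and $L_j=\Lambda M(1536\tau)^j$. We maintain an $r_j$-rooted system with all loads at most $L_jr_j$. While $r_j\ge128\tau M$, enlarge $J$ as above with threshold $r_j$, and apply Proposition 5. This gives
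$$r_{j+1}=\left\lfloor\frac{r_j}{128\tau M}\right\rfloor\ge\frac{r_j}{256\tau M}.$$
A junction now has load at most $6L_jr_j/M\le L_{j+1}r_{j+1}$. Any other node has load less than $3r_j\le768\tau Mr_{j+1}\le L_{j+1}r_{j+1}$. So the invariant holds.

The number $p$ of phases satisfies $M^p\le r$, and hence $p\le\sqrt{\log_2 2r}$. Let $F$ be the union of the final links. The final system is $1$-rooted, which gives property 2. Its load is at most
$$128\tau ML_p=\Lambda\cdot128\tau M^2(1536\tau)^p,$$
which gives property 1.

In each phase, the expected load of a node is multiplied by at least $1/M$. A node of initial load $\ell$ thus has expected final load at least $\ell/r$. Together with property 1, this gives property 3. □

### 4.3. Reduction to logarithmic connectivity

We apply Proposition 6 with $r=O(\log n)$, in two settings. In both statements below, $\beta(n)=2^{O(\sqrt{\log\log n})}$ is a fixed, sufficiently large, nondecreasing function. Both algorithms run in expected polynomial time and use only copies of the input arcs.

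**Proposition 7.** *Consider weighted cycles on $n$ nodes, each meeting $U$, whose total weight $w_v$ at each node $v$ is at most one. We can sample an Eulerian multigraph of load at most $\beta(n)$ that contains each node $v$ with probability at least $w_v/\beta(n)$, and all of whose components meet $U$.*

*Proof.* Let $r=\lceil\log_2 2n\rceil$. For every cycle, make $r$ independent trials with success probability equal to its weight, and take one copy per success. If some load exceeds $7r$, return the empty multigraph. Otherwise cut the copies at $U$, and apply Proposition 6 with $J=U$ and $\Lambda=7$. The system is vacuously $r$-rooted.

Conditioned on the success of any one trial, all loads are at most $7r$ with probability at least $1-n2^{-6r}\ge1/2$. So the load of $v$ passed to Proposition 6 has expectation at least $rw_v/2$. Hence $v$ belongs to the output with probability at least $w_v/(14\gamma(r))$. □

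**Proposition 8.** *Let $D$ be an Eulerian multigraph on $n$ nodes with load at most $\Lambda k$, where $k$ is a positive integer and $\Lambda\ge1$. Let $T$ be a node set with $\lambda(v,U)\ge k$ for all $v\in T\setminus U$. We can find an Eulerian multigraph of load at most $\Lambda\beta(n)$ that contains $T\setminus U$, and all of whose components meet $U$.*

*Proof.* Let $J=T\cup U$. Let $r=\Theta(\log n)$ be a multiple of $16$, with a sufficiently large constant. By replicating the arcs of $D$, we may assume $k\ge r$.

*Pieces.* Apply Proposition 2. Take one of the resulting closed walks $W$ that meets $J$, and decompose it into cycles. Let $P_1$ be one of these cycles that meets $J$. While some node $v\in J$ of $W$ is on none of $P_1,\dots,P_{j-1}$, let $P_j$ be a shortest chain of these cycles whose first cycle contains $v$ and whose last cycle meets an earlier $P_i$. By minimality, no cycle is used twice. Form the pieces of Proposition 3.

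Each $P_j$ with $j>1$ contains a node of $J$, which lies both in its own piece and in the piece of its parent. So if $W$ meets both $X\subseteq J$ and $J\setminus X$, one of its pieces does too.

Doing this for every $W$ gives pieces of load at most four and of total load at most $2\Lambda k$. Every nonempty $X\subseteq J\setminus U$ has at least $k$ pieces meeting both $X$ and $J\setminus X$.

Cut the pieces at $J$ into segments, and view the segments as the arcs of an Eulerian multigraph on $J$. Order its $k$-blocks by Proposition 4. For each block avoiding $U$, more than $k/2$ distinct pieces have a segment going from that block to an earlier one.

*Sampling.* Put $p=r/k$. Sample each piece independently with probability $p$. Separately, sample each segment with both ends in one block independently with probability $p$, obtaining a set $E$. By cut sampling and the Chernoff bounds, the following hold together with probability at least $1/2$:

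- in each block, $E$ contains between $p/2$ and $3p/2$ times the size of every cut;
- each block avoiding $U$ has at least $r/4$ sampled pieces with a segment going to an earlier block;
- the sampled pieces and segments have total load at most $24\Lambda r$ at every node of $D$.

*Completion.* The imbalance of $E$ on $X\subseteq J$ has absolute value at most $3p\,d^+(X)$. So a flow of at most $3p$ on each segment cancels it. Expanded to the arcs of $D$, this flow has outflow at most $6\Lambda r$ at every node. Round it there to an integer flow, decompose that flow into paths and cycles, and keep the paths.

Combine these paths with $E$ and the sampled pieces. Cut everything at $J$, discard closed segments, and shorten the other segments to paths. The resulting link system has load at most $31\Lambda r$.

This system is $(r/16)$-rooted. Indeed, a set splitting a block is crossed by at least $r/8$ links, so at least $r/16$ leave it. A union of blocks avoiding $U$ is left by at least $r/4$ links from its first block.

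The existence of the completion, the loads and the rootedness can all be checked in polynomial time. We repeat the sampling until the checks succeed, and then apply Proposition 6. □

## 5. Rounding a GCS solution

We first treat closed walks through a root.

**Proposition 9.** *Let $z$ be a nonnegative rational circulation on a loopless strongly connected digraph with $n$ nodes and a root $o$. Put $y_v=z(\delta^+(v))$. Suppose that $y_v\le1$ for all $v$, and that $z(\delta^+(S))\ge y_v$ whenever $v\in S$ and $o\notin S$. In expected polynomial time we can sample a closed walk through $o$, of load $2^{O(\sqrt{\log\log n})}$, that contains each node $v$ with probability at least $y_v$.*

The proof occupies Sections 5.1–5.4. We cover the nodes by disjoint clusters, and connect each cluster to clusters of larger value through many alternative pieces. We then explore these pieces from the root.

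### 5.1. Levels

Let $\beta=\beta(41n^3)$, and let $K$ be the power of two with $2(\beta+1)\le K<4(\beta+1)$. For each $v\ne o$, fix a closed walk $W_v$ consisting of a path from $o$ to $v$ and a path back. We may assume $K\le n$. Otherwise $n$ is bounded by an absolute constant, and the union of the $W_v$ suffices.

Let $m$ be the number of arcs and $\mu=mK^2$. Let $N$ be the least power of $K$ with $N\ge3\mu n$. Decompose $z$ into at most $m$ weighted cycles. Form an Eulerian multigraph $D$ from $\lceil Nw\rceil$ copies of each cycle of weight $w$ and $\mu$ copies of each $W_v$. It has polynomial size and load at most $2N$.

Write $\lambda(v)=\lambda(v,\{o\})$. If $v\ne o$ lies on $h\ge1$ of the walks $W_u$, then
$$\lambda(v)\ge Ny_v+\mu h,\qquad d^+(v)\le Ny_v+m+2\mu h\le3\lambda(v).$$

Give *level* $0$ to $o$ and to all nodes with $\lambda(v)>N/K$. Give level $i\ge1$ to the nodes with $NK^{-i-1}<\lambda(v)\le NK^{-i}$. A node $v$ of level $i$ satisfies
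$$y_v\le K^{-i},\qquad d^+(v)\le3NK^{-i}.\tag{3}$$
Let $n_i=NK^{-i-1}$. Since $\lambda(v)\ge K^2$, this is an even integer for every level that occurs.

Apply Proposition 2 with $U=\{o\}$ and with $J$ the set of all nodes. We obtain a decomposition $\mathcal C$ of $D$ into cycles such that
$$\text{at least }\lambda(v)\text{ cycles of }\mathcal C\text{ cross }S,\qquad\text{whenever }v\in S,\ o\notin S.\tag{4}$$

### 5.2. Clusters

Apply Proposition 8 to $D$ with $U=\{o\}$, $k=n_0$, and $T$ the set of nodes of level $0$. The result, together with $o$, is the *cluster* of level $0$.

Process the levels $i\ge1$ in increasing order. Let $H_i$ be the set of nodes in clusters of levels below $i$. By induction, it contains all nodes of level below $i$. Let $T_i$ be the set of nodes of level $i$ outside $H_i$, and skip the level if $T_i$ is empty. Let $Z_i$ be the multigraph on the complement of $H_i$ formed by the cycles of $\mathcal C$ that avoid $H_i$.

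As in source location problems [3], choose an inclusionwise minimal $R_i\subseteq T_i$ such that
$$\lambda_{Z_i}(v,R_i)\ge n_i/2\qquad\forall v\in T_i\setminus R_i.$$
This set is nonempty and can be found by greedy deletion. We call its nodes *centers*.

Apply Proposition 8 to $Z_i$ with $U=R_i$, $T=T_i$ and $k=n_i/2$. By (3), we can take $\Lambda=6K$. The clusters of level $i$ are the components of the result, together with any uncovered centers as singletons.

All clusters are pairwise node-disjoint and have load at most $6K\beta$. A node of level $i$ lies in a cluster of level at most $i$. A cluster of level $i\ge1$ contains a center of $R_i$.

Fix $\rho\in R_i$. By minimality of $R_i$, some node set $S$ of $Z_i$ has $S\cap R_i=\{\rho\}$ and $d^+_{Z_i}(S)<n_i/2$. Among these sets, let $S_\rho$ have minimum out-degree and, subject to that, be inclusionwise minimal.

The sets $S_\rho$, $\rho\in R_i$, are pairwise disjoint. Indeed, for $\rho\ne\rho'$ we have
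$$d^+_{Z_i}(S_\rho\setminus S_{\rho'})+d^+_{Z_i}(S_{\rho'}\setminus S_\rho)\le d^+_{Z_i}(S_\rho)+d^+_{Z_i}(S_{\rho'}).$$
So $S_\rho\setminus S_{\rho'}$ also has minimum out-degree, and it must equal $S_\rho$.

### 5.3. Connecting the levels

Fix a center $\rho\in R_i$. Apply Menger's theorem to the incidence graph of nodes and cycles of $\mathcal C$, with capacity one on each cycle. By (4), there are $n_i$ chains from $\rho$ to $H_i$, no two of which share a cycle. We may assume that only the last cycle of each chain meets $H_i$.

Call this last cycle the *anchor*, and call the rest of the chain a *petal* of level $i$. If the anchor is the whole chain, the petal is the single node $\rho$.

A petal that leaves $S_\rho$ contains a cycle of $Z_i$ crossing $S_\rho$, so fewer than $n_i/2$ petals do so. Keep exactly $n_i/2$ petals lying inside $S_\rho$. The kept petals have three properties:

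- petals of the same center have distinct anchors;
- petals of different centers of the same level are node-disjoint;
- each cycle of $\mathcal C$ belongs to at most one petal of each level.

An anchor may serve many levels, and their petals may overlap heavily. To deal with this, apply Proposition 3 separately for each anchor $C$, listing $C$ first and then its petals by increasing level. Keep the pieces whose host has at least one child.

Give each piece a *rank*. If its host is a petal, the rank is the level of that petal. If its host is $C$, the rank is the least level of a cluster that meets $C$. In both cases:

- a piece of rank $j$ meets a cluster of level $j$;
- all children in the piece have level greater than $j$;
- all nodes of the piece have level at least $j$.

Assign weight $K^{j+2}/N$ to every piece of rank $j$. If the piece has a child of level $i$, this weight is at most $1/n_i$.

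For a center $\rho\in R_i$, call a piece *designated for $\rho$* if a petal of $\rho$ is a child in it. There are exactly $n_i/2$ such pieces, because these petals have distinct anchors. They all contain $\rho$, have rank below $i$, and have total weight at most $1/2$.

Let us bound the total weight of the visits of all pieces to a node $v$ of level $\ell$. For pieces of rank $j\le\ell$, the anchors contribute at most $d^+(v)$ visits, and so do the petals of each level from $j$ to $\ell$. By (3), the total weight is at most
$$\sum_{j=0}^{\ell}(\ell-j+2)\cdot3NK^{-\ell}\cdot\frac{K^{j+2}}N\le3K^2\sum_{d\ge0}(d+2)2^{-d}=18K^2.\tag{5}$$

Now traverse each piece as a closed walk, and split the nodes into copies so that every piece becomes a cycle. Each center $\rho$ gets a special copy $\rho^*$, which receives one visit from each piece designated for $\rho$.

Divide the remaining visits to a node into four classes, according to whether they are the first, second, third or fourth visit by their piece. Pack each class greedily into copies of total weight at most one. A class of weight $w$ needs at most $2w+1$ copies. By (5), each node gets at most $36K^2+5\le41K^2$ copies.

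The pieces are now weighted cycles on at most $41n^3$ nodes, with total weight at most one at each node.

### 5.4. Exploration

Start with the cluster of level $0$, and mark its nodes as visited at stage $0$. At each stage $g=1,2,\dots$, do the following.

1. *Offer* every piece that contains a visited node and has not been offered before. If there is none, stop.
2. Apply Proposition 7 to the offered cycles, with $U$ the set of all copies of visited nodes. Map the result back to the original nodes and add it.
3. Add every cluster that has been touched and not yet added. Mark all newly reached nodes as visited.

There are at most $n$ stages. The union of everything added is connected and Eulerian, so it is a closed walk through $o$.

*Load.* Suppose that $v$ is first visited at stage $g$. Every piece containing $v$ is offered by stage $g+1$. Hence step 2 adds arcs at $v$ only in stages $g$ and $g+1$. Counting also its cluster, the load of $v$ is at most
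$$2\cdot41K^2\beta+6K\beta=O(\beta^3)=2^{O(\sqrt{\log\log n})}.$$

*Coverage.* We show by induction that each cluster of level $i$ is added with probability at least $K^{-i}$. This is clear for $i=0$. For $i\ge1$, take a center $\rho$ in the cluster, and let $\mathcal E$ be the event that $\rho$ is visited.

Let $w_g$ be the total weight of the pieces designated for $\rho$ that are offered at stage $g$, and let $w=\sum_gw_g\le1/2$. A piece of rank $j<i$ meets a cluster of level $j$, so by induction it is offered with probability at least $K^{-j}$. Therefore
$$\mathbb E[w]\ge\frac{n_i}2\cdot\frac{K^2}N=\frac{K^{1-i}}2.$$

Condition on any history in which $\rho$ is unvisited before stage $g$. By Proposition 7, the copy $\rho^*$ is reached at stage $g$ with probability at least $w_g/\beta$. Summing over the stages gives
$$\Pr[\mathcal E]\ge\frac1\beta\,\mathbb E\big[w\,\mathbf 1_{\mathcal E^c}\big]\ge\frac{\mathbb E[w]-\Pr[\mathcal E]}\beta.$$
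Thus $\Pr[\mathcal E]\ge K^{1-i}/(2(\beta+1))\ge K^{-i}$, which completes the induction.

A node $v$ of level $\ell$ lies in a cluster of level at most $\ell$. By (3), it is visited with probability at least $y_v$. This proves Proposition 9. □

### 5.5. Walks from s to t

**Theorem 10.** *There is a function $B(n)=2^{O(\sqrt{\log\log n})}$ with the following property. Given a digraph with $n$ nodes and a rational $x\in P_{GCS}$, we can sample in expected polynomial time an $s$-$t$ walk $W$ in the support of $x$ that always visits each node at most $B(n)$ times, and satisfies*
$$\Pr[a\in W]\ge x_a\quad\forall a\in A,\qquad\Pr[v\in W]\ge y_v\quad\forall v\in V.$$

*Proof.* Contract the strongly connected components of the support of $x$. The result is an acyclic unit flow. Decompose it into paths and sample one. An arc $a$ between components lies on this path with probability $x_a$. A component $\Gamma$ other than $\{s\}$ and $\{t\}$ lies on it with probability $\varphi=x(\delta^+(\Gamma))$. This settles the singleton components.

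Let $\Gamma$ be a larger component on the sampled path. In the support of $x$, contract $V\setminus\Gamma$ to a root $o$ and delete loops. Subdivide every arc inside $\Gamma$ by a new node, and divide the flow by $\varphi$.

The resulting circulation satisfies the assumptions of Proposition 9. Node values are at most one by (1) with $S=\Gamma$. The cut condition for an original node follows from (1). For the node subdividing $a=(u,v)$, a set containing it either omits $v$, and is then left by the second half of $a$, or contains $v$, for which $y_v\ge x_a$.

Proposition 9 gives a closed walk of load at most $L=2^{O(\sqrt{\log\log n})}$. Deleting $o$ leaves at most $L$ walks in $\Gamma$. Since $\Gamma$ is strongly connected, at most $L+1$ paths inside it join these walks into one. We let this walk run from the node where the sampled path enters $\Gamma$ to the node where it leaves. Each node is visited at most $2L+1$ times.

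An arc $a$ inside $\Gamma$ is used with probability at least $\varphi\cdot x_a/\varphi=x_a$. The same computation applies to the nodes. □

**Corollary 11.** *Suppose that all arc costs are nonpositive, and that some elementary $s$-$t$ path contains a prescribed, possibly empty, set $T\subseteq V\setminus\{s,t\}$. In expected polynomial time we can sample an $s$-$t$ walk that contains $T$ and visits each node at most $B(n)$ times. Its expected cost, with each used arc counted once, is at most the cost of every elementary $s$-$t$ path containing $T$.*

*Proof.* Minimize the cost over $P_{GCS}$ with the equations $y_v=1$ for $v\in T$. This takes polynomial time, since (1) can be separated by minimum cuts. Apply Theorem 10 to an optimal solution. □

*Observation.* The existence of a sublogarithmic bound does not depend on the preprints [13, 14]. By [2], thin trees exist with $\tau=\mathrm{poly}(\log\log n)$. Choosing $\log M$ of order $\sqrt{\log r\,\log\tau}$ in Proposition 6 gives the distribution of Theorem 10 with $2^{O(\sqrt{\log\log n\,\log\log\log n})}$ visits, without the bound on the running time.

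## 6. Conclusions

For the longest path problem on digraphs, the *GCS* bound can exceed the weight of every elementary path by a factor $\Omega(n)$. We have shown that it is nevertheless always reached by a walk with $(\log n)^{o(1)}$ visits per node, with each arc counted once. By the equivalence in [18], the same holds for the multicommodity-flow formulation.

Whether a constant number of visits suffices remains open. The only superconstant loss in our proof occurs in Proposition 6, where each phase costs a constant factor. The final load is cubic in that loss, so a constant bound there would settle the question.

It would also be useful to bound the expected number of traversals of each arc by a small multiple of $x_a$. This would extend the result to the costs of mixed sign that arise in pricing problems.
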